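# Face-Linear Maps and Projections onto Convex Cones

Claude

*Autonomous unpublished manuscript*

Ingram and Marsh characterized the projections onto closed convex cones in a real Hilbert space as the continuous, idempotent, positively homogeneous, face-linear maps, and asked whether continuity is needed. We show that it can be omitted if and only if the space is finite dimensional. We also show that if continuity of the map $n$ is replaced by the identity $n(x-n(x))=0$, one obtains a purely algebraic characterization of projections onto convex cones, valid in every real inner product space.

## I. INTRODUCTION

Throughout, $X$ is a real inner product space and $H$ is a real Hilbert space. A *convex cone* is a non-empty set closed under addition and under multiplication by non-negative scalars. If every point of $X$ has a nearest point in the convex cone $C$, the map which selects it is called the *projection* onto $C$. In $H$, this happens exactly when $C$ is closed.

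Ingram and Marsh [4] studied the following properties of a map $n\colon X\to X$, each required for all $x,y\in X$:

(1) $n(n(x))=n(x)$,

(2) $n(\alpha x)=\alpha n(x)$ for $\alpha>0$,

(3) $n(x+y)=n(x)+n(y)$ if and only if $\langle n(x),y\rangle=\langle n(x),n(y)\rangle=\langle x,n(y)\rangle$.

They called a map with property (3) *face-linear*. Their main result [4, Theorem 2 and Corollary 1] is that $n\colon H\to H$ is the projection onto a closed convex cone if and only if it satisfies (1)–(3) and is continuous, or equivalently, satisfies (1)–(3) and has closed range. The corresponding characterization of linear projections needs no topological hypothesis, and they posed the following problem [4, Questions 3.1 and 3.2].

QUESTION 1. *Is every map $n\colon H\to H$ satisfying* (1)–(3) *the projection onto a closed convex cone?*

A positive answer for $\dim H\le 3$, due to Marsh, is announced in [4], and we know of no later answer. Domokos, Ingram, and Marsh [2] extended the characterization to closed convex sets, again for maps with closed range, and Domokos and Marsh [3] treated cones in Banach spaces. Characterizations of another kind, by inequalities or differentiability, appear in [1, 9].

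We settle Question 1. The answer is positive whenever the closure of $n(H)$ has an interior point relative to its closed linear span, and hence in all finite dimensions. It is also positive when that closure is the positive cone of an $L^2$ space (Theorem 3). On the other hand, every infinite dimensional Hilbert space carries a discontinuous map satisfying (1)–(3). Our example is explicit, is Borel measurable, and agrees with a projection on a dense open set (Theorem 4).

Some further hypothesis is therefore necessary, but it need not be topological. Consider the identity

(4) $n(x-n(x))=0$,

which says that $I-n$ is idempotent. It is familiar from the theory of mutually polar retractions [6, 7]. We prove that (1)–(4) characterize projections onto convex cones in every real inner product space (Theorem 2).

The closest earlier result to this is Soltan's converse [8, Theorem 1.4] of Moreau's decomposition theorem [5]. Soltan stated it for finite dimensional spaces and asked whether it extends to infinite dimensions. We show that it does, even without completeness (Theorem 1), and deduce Theorem 2 from this extension.

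## II. ORTHOGONAL DECOMPOSITIONS

For $A\subseteq X$, write $A^*=\{y\in X:\langle u,y\rangle\le 0\text{ for all }u\in A\}$. We use the following standard facts (see [5] and [4, Lemmas 2 and 3]). Part (i) is the usual variational description of a nearest point and does not require completeness.

LEMMA 1. *Let $C\subseteq X$ be a convex cone and let $x\in X$.*

(i) *A point $k\in C$ is nearest to $x$ if and only if $x-k\in C^*$ and $\langle k,x-k\rangle=0$. There is at most one such point.*

(ii) *If $X$ is complete and $C$ is closed, there is such a point.*

THEOREM 1. *Let $E,F\subseteq X$ be convex sets. Suppose that each $x\in X$ has exactly one representation $x=u+v$ with $u\in E$, $v\in F$, and $\langle u,v\rangle=0$. Then $E$ and $F$ are convex cones, $F=E^*$, and $E=F^*$.*

*Proof.* Call such a representation a *decomposition*. The observations in this first paragraph are Soltan's [8, Section 5]. Decomposing $0$ shows that $0\in E\cap F$, and uniqueness then gives $E\cap F=\{0\}$. If $u\in E$, $\lambda>1$, and $\lambda u=u'+v'$ is a decomposition, then so is $u=u'/\lambda+v'/\lambda$. Hence $v'=0$ and $\lambda u\in E$. Thus $E$, and likewise $F$, is a convex cone. If $y\in E^*$ has the decomposition $u+v$, then $\|u\|^2=\langle u,y\rangle\le0$. Hence $E^*\subseteq F$, and likewise $F^*\subseteq E$.

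It remains to prove that $\langle u,v\rangle\le0$ on $E\times F$. Suppose that $\langle u_+,v_+\rangle>0$ for some $(u_+,v_+)\in E\times F$. There is also a pair $(u_-,v_-)\in E\times F$ with $\langle u_-,v_-\rangle<0$. For otherwise $-v_+\in E^*\subseteq F$, and $(u_+,-v_+)$ would be such a pair. Consider the subspaces $V=E-E$ and $W=F-F$.

We claim that $\dim(V\cap W)\le1$. If not, take orthonormal $d_1,d_2\in V\cap W$ and let $U$ be their span. Write $d_i=a_i-b_i$ with $a_i,b_i\in E$, and put $u_0=a_1+b_1+a_2+b_2$. Then $u_0+d\in E$ for every unit vector $d\in U$. In the same way, choose $v_0\in F$ with $v_0+d\in F$ for all such $d$. We have
$$\langle u_0+tu_\pm,\;v_0+tv_\pm\rangle\to\pm\infty\qquad(t\to\infty).$$
By the intermediate value theorem on a segment, there are $u\in u_0+E$ and $v\in v_0+F$ with $\langle u,v\rangle=1$. Choose a unit vector $d\in U$ orthogonal to $v-u$. Then
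$$(u+d)+(v-d)\qquad\text{and}\qquad(u-d)+(v+d)$$
are two decompositions of $u+v$. This contradiction proves the claim.

Now let $u+v$ be the decomposition of $u_++v_+$. The vector $d=u-u_+=v_+-v$ is non-zero, so $V\cap W=\mathbf Rd$. Put $V_0=V\cap d^\perp$ and $W_0=W\cap d^\perp$. For $a\in V_0$ and $b\in W_0$, the decomposition of $a+b$ must have the form $(a+td)+(b-td)$. Hence $\langle a,b\rangle=t^2\|d\|^2\ge0$. Since $a$ may be replaced by $-a$, we get $\langle a,b\rangle=0$ and $t=0$. Therefore
$$V_0\perp W_0,\qquad V_0\subseteq E,\qquad W_0\subseteq F.$$

Write $u_+=a+sd$ and $v_+=b+td$ with $a\in V_0$ and $b\in W_0$. Then $sd=u_+-a\in E$ and $td=v_+-b\in F$. Also $st\|d\|^2=\langle u_+,v_+\rangle>0$. So $sd$ is a non-zero element of $E\cap F$, which is impossible. ∎

## III. FACE-LINEAR MAPS THAT ARE PROJECTIONS

For a map $n\colon X\to X$, put
$$K=n(X),\qquad M=\{x-n(x):x\in X\},\qquad G=\{(n(x),\,x-n(x)):x\in X\}.$$
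Thus $(k,z)\in G$ if and only if $n(k+z)=k$. Property (1) says that $(u,0)\in G$ for all $u\in K$. Property (2) says that $G$ is invariant under positive scalars. Property (3) says that, for $(k,z),(k',z')\in G$,
$$(k+k',\,z+z')\in G\iff\langle k,z'\rangle=0=\langle k',z\rangle.\tag{$*$}$$

The next lemma is essentially contained in [4, Theorem 1.1]. We include the proof to show that completeness plays no part.

LEMMA 2. *Let $n\colon X\to X$ satisfy* (1)–(3).

(i) *If $(k,z)\in G$, then $\langle k,z\rangle=0$.*

(ii) *$K$ and $n^{-1}(0)$ are convex cones.*

(iii) *$K^*\subseteq n^{-1}(0)$ and $M^\perp\subseteq K$.*

(iv) *If $(k,z)\in G$, $u\in K$, and $\langle u,z\rangle=0$, then $(k+u,z)\in G$.*

*Proof.* (i) Apply $(*)$ to two copies of $(k,z)$, whose sum is in $G$ by (2).

(ii) By (2), $n(0)=0$ and both sets are invariant under positive scalars. For addition, apply $(*)$ to two pairs of the form $(u,0)$, or to two of the form $(0,z)$.

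(iii) By (i), $\|n(x)\|^2=\langle x,n(x)\rangle$ and $\|x-n(x)\|^2=\langle x,x-n(x)\rangle$.

(iv) Apply $(*)$ to $(k,z)$ and $(u,0)$. ∎

THEOREM 2. *A map $n$ of a real inner product space into itself is the projection onto a convex cone if and only if it satisfies* (1)–(4).

*Proof.* Suppose $n$ is the projection onto the convex cone $K$. By Lemma 1, $G$ consists of the orthogonal pairs in $K\times K^*$, which gives (1), (2), and (4). The sum of two such pairs is orthogonal exactly when $\langle k,z'\rangle+\langle k',z\rangle=0$. Both terms are non-positive, so $(*)$ holds.

Conversely, assume (1)–(4). By Lemma 2, $K$ and $N=n^{-1}(0)$ are convex cones. By (4) and Lemma 2(i), $x=n(x)+(x-n(x))$ is an orthogonal sum of an element of $K$ and an element of $N$. If $x=u+v$ is any such sum, Lemma 2(iv) applied to $(0,v)$ gives $n(x)=u$. Theorem 1 now yields $N=K^*$, and Lemma 1 shows that $n(x)$ is the nearest point of $K$ to $x$. ∎

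We next look for situations in which (4) is unnecessary. For the rest of this section, $n\colon H\to H$ satisfies (1)–(3), $C$ is the closure of $K$, and $V=K-K$.

If $y\in V^\perp$, then $(0,y)\in G$ by Lemma 2(iii), and $(*)$ gives $n(x+y)=n(x)$ for all $x$. The restriction of $n$ to $\overline V$ therefore satisfies (1)–(3) and has range $K$. In deciding whether $K=C$, we may thus replace $H$ by $\overline V$. **In Lemmas 3–5 we assume that $V$ is dense in $H$.**

Call a vector $z$ *mixed* if $\langle\cdot,z\rangle$ takes both signs on $K$; it then takes every real value on $K$. A *support point* of $C$ is a point of $C$ orthogonal to some non-zero element of $C^*$.

LEMMA 3. (i) *No mixed element of $M$ belongs to $V$.*

(ii) *If $z,z'\in M$ and $T(u)=(\langle u,z\rangle,\langle u,z'\rangle)$, then $T(C)\ne\mathbf R^2$.*

*Proof.* (i) Suppose $(k,z)\in G$, $z$ is mixed, and $z=u-v$ with $u,v\in K$. Adding the same element of $K$ to $u$ and $v$, we may assume $\langle v,z\rangle=0$. Then $(k+v,z)\in G$ by Lemma 2(iv). But $k+v+z=k+u$ lies in $K$ and is fixed by $n$. Hence $z=0$, which is not mixed.

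(ii) Suppose $T(C)=\mathbf R^2$. Then $T(K)$ is a dense convex subset of the plane, so $T(K)=\mathbf R^2$. Choose $(k,z),(k',z')\in G$. The first coordinate of $T(k)$ and the second coordinate of $T(k')$ vanish. By Lemma 2(iv), we can add elements of $K$ to $k$ and $k'$ so as to obtain $T(k)=T(k')=(0,0)$. Then $(k+k',z+z')\in G$ by $(*)$.

Take $u,u'\in K$ with $T(u)=(0,1)$ and $T(u')=(-1,0)$. By Lemma 2(iv), the pairs
$$(k+u,\,z),\qquad(k'+u',\,z'),\qquad(k+k'+u+u',\,z+z')$$
all lie in $G$. The third is the sum of the first two, yet $\langle k+u,z'\rangle=1$. This contradicts $(*)$. ∎

LEMMA 4. *Suppose that $w$ is a support point of $C$ and $w\notin K$. Then*

(i) *$M$ contains a mixed vector;*

(ii) *no mixed element of $M$ is orthogonal to $w$.*

*Proof.* Choose $y\in C^*\setminus\{0\}$ orthogonal to $w$. For $\varepsilon>0$, put $k_\varepsilon=n(y+\varepsilon w)$ and $z_\varepsilon=y+\varepsilon w-k_\varepsilon\in M$. By Lemma 2(i),
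$$\|k_\varepsilon\|^2=\langle k_\varepsilon,y+\varepsilon w\rangle\le\varepsilon\langle k_\varepsilon,w\rangle.$$
Hence $\|k_\varepsilon\|\le\varepsilon\|w\|$, and $z_\varepsilon\to y$ as $\varepsilon\to0$. Since $\varepsilon w\notin K$, the same inequality gives
$$0<\|\varepsilon w-k_\varepsilon\|^2\le\varepsilon^2\|w\|^2-\varepsilon\langle k_\varepsilon,w\rangle=\varepsilon\langle w,z_\varepsilon\rangle.$$
As $V$ is dense, there is $u\in K$ with $\langle u,y\rangle<0$.

(i) For small $\varepsilon$ we have $\langle u,z_\varepsilon\rangle<0<\langle w,z_\varepsilon\rangle$. Since $w$ is a limit of points of $K$, the vector $z_\varepsilon$ is mixed.

(ii) Suppose $z\in M$ is mixed and orthogonal to $w$. Adding an element of $K$ to $u$, we arrange that $\langle u,z\rangle=0$; this preserves $\langle u,y\rangle<0$. Fix $\varepsilon$ with $\langle u,z_\varepsilon\rangle<0$, and let $T=(\langle\cdot,z\rangle,\langle\cdot,z_\varepsilon\rangle)$. The convex cone $T(C)$ contains $T(u)$ and $T(w)$, and so contains the vertical axis. Because $z$ is mixed, it also contains points on both sides of that axis. Thus $T(C)=\mathbf R^2$, contrary to Lemma 3(ii). ∎

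LEMMA 5. *Suppose that $C-C=H$ and that, for every $z\in H$, each point of $C\cap z^\perp$ is a convex combination of support points of $C$ lying in $z^\perp$. Then $K=C$.*

*Proof.* Suppose $z\in M$ is mixed. By Lemma 4(ii) and the hypothesis, $C\cap z^\perp\subseteq K$. For each $x\in C$ there is $u\in K$ with $x+u\in C\cap z^\perp$, and so $x\in V$. Hence $V=H$, contrary to Lemma 3(i).

Thus $M$ has no mixed element. By Lemma 4(i), all support points of $C$ lie in $K$. The hypothesis with $z=0$ gives $C\subseteq K$. ∎

THEOREM 3. *Let $n\colon H\to H$ satisfy* (1)–(3), *and let $C$ be the closure of $n(H)$. Suppose that either*

(a) *$C$ has an interior point relative to its closed linear span, or*

(b) *$H=L^2(\mu)$ and $C$ is the cone of non-negative functions.*

*Then $n(H)=C$ and $n$ is the projection onto $C$.*

*Proof.* It suffices to show that $K=C$. Indeed, if $p$ is the projection onto $C$, then $(0,x-p(x))\in G$ by Lemma 2(iii). As in [4, Theorem 1.2], Lemma 2(iv) then gives $n(x)=p(x)$ whenever $p(x)\in K$.

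(a) We may assume that $V$ is dense. Then $C$ has non-empty interior, so $C-C=H$. By the Hahn–Banach theorem, every boundary point of $C$ is a support point. Let $L$ be the closed subspace $C\cap(-C)$.

We first make an observation. Let $Z$ be a closed subspace in which $L\cap Z$ has codimension at least two. The set $Z\setminus L$ is non-empty and connected. Its intersections with $C$ and $-C$ are disjoint, relatively closed, and negatives of each other, so they do not cover it. Choose $d\in Z$ with $d,-d\notin C$. For $x\in C\cap Z$, the closed interval $\{t:x+td\in C\}$ is bounded, and its endpoints give boundary points of $C$. Hence $x$ is a convex combination of support points of $C$ in $Z$.

If $L$ has codimension at least three in $H$, the observation applies to every $Z=z^\perp$, and Lemma 5 gives $K=C$.

Suppose that $L$ has codimension at most two. If two elements of $M$ had linearly independent orthogonal projections onto $L$, the associated map $T$ would carry $L$ onto $\mathbf R^2$. Lemma 3(ii) excludes this, so $M$ spans a finite dimensional space. By Lemma 2(iii), $V$ contains the closed subspace $M^\perp$ of finite codimension. Hence $V$ is closed, and $V=H$. By Lemma 3(i), $M$ has no mixed element, and by Lemma 4(i), $K$ contains all support points of $C$.

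If $L$ has codimension two, the observation with $Z=H$ now gives $K=C$. If it has codimension one, $C$ is a half-space; the cone $K$ contains its boundary $L$ and a point outside $L$, so $K=C$. If $L=H$, every non-zero vector is mixed, so $M=\{0\}$ and $K=H$.

(b) By (a), we may assume that $H$ is infinite dimensional. Clearly $C-C=H$; we check the other hypothesis of Lemma 5. Let $x\in C\cap z^\perp$, and suppose that $x$ is not itself a support point. Then no non-zero element of $H$ vanishes on $\{x>0\}$, so this set is not a finite union of atoms. Hence $x=x_1+x_2+x_3$ with non-zero $x_i\in C$ having disjoint supports.

Choose $t_1,t_2,t_3$, not all zero, such that $\sum t_i=0$ and $d=\sum t_ix_i$ is orthogonal to $z$. The $t_i$ take both signs, so $\{t:x+td\in C\}$ is a compact interval. At each endpoint some coefficient $1+tt_i$ vanishes, and then $x+td$ is orthogonal to $-x_i\in C^*$. Thus $x$ lies between two support points in $z^\perp$. ∎

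## IV. A DISCONTINUOUS FACE-LINEAR MAP

We begin with a closed cone which has a proper dense subcone containing all of its support points. The unattained infimum in part (iii) below will be used to verify the "only if" half of face-linearity.

LEMMA 6. *In $\ell^2$ there are a closed convex cone $C_1$, a dense convex subcone $K_1$ of $C_1$, and linearly independent vectors $w\in C_1$ and $a\in K_1$ with the following properties.*

(i) *Each element of $C_1$ can be written uniquely as $u+\lambda w$ with $u\in K_1$ and $\lambda\ge0$.*

(ii) *If $y\in C_1^*\setminus\{0\}$, then $\langle w,y\rangle<0$ and $\langle a,y\rangle<0$.*

(iii) *For $u\in C_1\setminus\{0\}$ we have $\langle u,w\rangle>0$, and the ratio $r(u)=\langle u,a\rangle/\langle u,w\rangle$ lies in $(0,1]$. The infimum $r_0$ of these ratios is not attained.*

*Proof.* Let $e_0,e_1,\dots$ be the standard basis. For $j\ge0$, put
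$$\gamma_j=1\quad(j\text{ even}),\qquad\gamma_j=2^{-j-1}(1+1/j)\quad(j\text{ odd}).$$
Let $C_1$ be the set of $u=(u_0,u_1,\dots)\in\ell^2$ for which there are numbers $c_0,c_1,\dots\ge0$ with
$$u_j=c_j-c_{j-1}\quad(j\ge1),\qquad\sum_{j\ge0}\gamma_jc_j\le u_0.$$
This is a convex cone. Along a convergent sequence in $C_1$, each coefficient $c_j\le u_0/\gamma_j$ stays bounded. Passing to a subsequence on which all the coefficients converge, and using Fatou's lemma, we see that $C_1$ is closed.

Two coefficient sequences for the same $u$ differ by a constant, which must be zero because $\sum\gamma_j=\infty$. Hence
$$\varphi(u)=u_0-\sum_{j\ge0}\gamma_jc_j$$
is well defined, non-negative, additive, and positively homogeneous on $C_1$. Put $K_1=\{u\in C_1:\varphi(u)=0\}$ and $w=e_0$. Then (i) holds, with $\lambda$ equal to the value of $\varphi$.

Taking $c_j=1/\gamma_j$ and all other coefficients zero gives the following elements of $K_1$:
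$$v_0=e_0-e_1,\qquad v_j=e_0+(e_j-e_{j+1})/\gamma_j\quad(j\ge1).$$
Since $v_{2j}\to w$ weakly and $K_1$ is convex, $w$ is in the norm closure of $K_1$. Thus $K_1$ is dense in $C_1$.

The coefficients $c_j=2^{-j}$ give
$$b=Ae_0-\sum_{j\ge1}2^{-j}e_j\in K_1,\qquad\text{where }A=\sum_{j\ge0}\gamma_j2^{-j}>1.$$
Put $a=b/(A+1)$. It is not a multiple of $w$.

(ii) Let $y\in C_1^*$. If $y_0=\langle w,y\rangle=0$, the inequalities $\langle v_j,y\rangle\le0$ read $0\le y_1\le y_2\le\cdots$, and so $y=0$. Suppose instead that $\langle b,y\rangle=0$. Since $b-\gamma_j2^{-j}v_j\in K_1$, we get $\langle v_j,y\rangle=0$ for every $j$. Letting $j\to\infty$ through even values gives $\langle w,y\rangle=0$, and again $y=0$.

(iii) Let $u\in C_1\setminus\{0\}$. Then $u_0>0$, and rearranging an absolutely convergent series gives
$$\langle u,b\rangle=Au_0+\tfrac12c_0-\sum_{j\ge1}2^{-j-1}c_j.$$
Since $c_0\le u_0$ and $2^{-j-1}<\gamma_j$, it follows that
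$$(A-1)u_0<\langle u,b\rangle\le(A+\tfrac12)u_0.$$
For odd $j$ we have $\langle v_j,w\rangle=1$ and $\langle v_j,b\rangle=A-j/(j+1)$. Thus (iii) holds with $r_0=(A-1)/(A+1)$. ∎

Let $H_0=\mathbf Rf\oplus\ell^2$, where $f$ is a unit vector orthogonal to $\ell^2$. Put
$$K=[0,\infty)f+K_1,\qquad C=[0,\infty)f+C_1.$$
Then $C$ is the closure of $K$, and $w\in C\setminus K$. For $0<h<1$, define
$$\rho(h)=\frac{h^2}{1-h},\qquad z_h=w-ha-\rho(h)f.$$
The function $\rho$ is strictly increasing and strictly convex. By Lemma 6(iii),
$$\langle u,w-ha\rangle>0\qquad(u\in C_1\setminus\{0\},\ 0<h<1).\tag{$**$}$$

We shall define $n$ by prescribing its set of pairs $G=G_0\cup G_1$, where
$$G_0=\{(k,y):k\in K,\ y\in C^*,\ \langle k,y\rangle=0\},$$
$$G_1=\{(k,\lambda z_h):\lambda>0,\ 0<h<1,\ k\in\lambda ha+K,\ \langle k,z_h\rangle=0\}.$$

LEMMA 7. *Every $x\in H_0$ equals $k+y$ for exactly one $(k,y)\in G$. This pair lies in $G_1$ if $x$ belongs to $B=\mathbf Rf+(C_1\setminus K_1)$, and in $G_0$ otherwise.*

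*Proof.* By Lemma 6(i) and (ii), every support point of $C_1$ lies in $K_1$. So the projection $p_1$ of $\ell^2$ onto $C_1$ satisfies $p_1(v)\in K_1$ exactly when $v\notin C_1\setminus K_1$. The projection of $H_0$ onto $C$ is
$$p(sf+v)=\max(s,0)f+p_1(v).$$
Hence $p(x)\in K$ exactly when $x\notin B$. By Lemma 1, addition maps $G_0$ bijectively onto $H_0\setminus B$.

If $(k,\lambda z_h)\in G_1$, then $k=\sigma f+u+\lambda ha$ with $\sigma\ge0$ and $u\in K_1$, and
$$k+\lambda z_h=(\sigma-\lambda\rho(h))f+u+\lambda w\in B.$$
Conversely, each $x\in B$ is uniquely of the form $sf+u+\lambda w$ with $u\in K_1$ and $\lambda>0$. A pair in $G_1$ with sum $x$ must use these values of $u$ and $\lambda$, and must have $\sigma=s+\lambda\rho(h)$. The condition $\langle k,z_h\rangle=0$ is
$$\sigma\rho(h)=\langle u+\lambda ha,\,w-ha\rangle.$$
By $(**)$, this condition itself forces $\sigma>0$. It is equivalent to
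$$s=-\lambda\rho(h)+\frac{\langle u,w-ha\rangle}{\rho(h)}+\lambda\,\frac{1-h}{h}\,\langle a,w-ha\rangle.\tag{$\dagger$}$$

By Lemma 6(iii), the two inner products in $(\dagger)$ are non-negative, non-increasing functions of $h$. The right side is therefore continuous and strictly decreasing on $(0,1)$. It tends to $+\infty$ as $h\to0$ and to $-\infty$ as $h\to1$. So $(\dagger)$ has exactly one solution. ∎

LEMMA 8. (i) *For $0<h<1$ we have $\langle w,z_h\rangle>0>\langle f,z_h\rangle$. In particular, neither $z_h$ nor $-z_h$ lies in $C^*$.*

(ii) *Let $(k,\lambda z_h)\in G_1$. Then $\langle k,y\rangle<0$ for all $y\in C^*\setminus\{0\}$, and $t\mapsto\langle k,z_t\rangle$ is strictly decreasing.*

(iii) *Suppose $\lambda,\mu>0$ and $y=\mu z_t-\lambda z_h\in C^*\setminus\{0\}$. Then $t>h$, and $\langle u,y\rangle<0$ for all $u\in C_1\setminus\{0\}$.*

*Proof.* (i) This follows from $(**)$ and $\rho(h)>0$.

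(ii) We saw above that $k=\sigma f+u+\lambda ha$ with $\sigma>0$ and $u\in K_1$. Since $C^*=(-\infty,0]f+C_1^*$, with $C_1^*$ taken in $\ell^2$, the first assertion follows from Lemma 6(ii). For the second, note that $\langle k,a\rangle\ge0$ and
$$\langle k,z_t\rangle=\langle k,w\rangle-t\langle k,a\rangle-\sigma\rho(t).$$

(iii) The inequality $\langle f,y\rangle\le0$ gives $\mu/\lambda\ge\rho(h)/\rho(t)$. Put $\psi(r)=(1-hr)/(1-tr)$ for $0\le r\le1$. For $u\in C_1\setminus\{0\}$,
$$\langle u,y\rangle=\lambda\langle u,w\rangle\,(1-tr(u))\,\bigl(\mu/\lambda-\psi(r(u))\bigr).$$
This is non-positive. Letting $r(u)$ tend to $r_0$, we obtain
$$\rho(h)/\rho(t)\le\mu/\lambda\le\psi(r_0).$$
If $t\le h$, the left side is at least $1$ and the right side is at most $1$. This forces $t=h$ and $\mu=\lambda$, contrary to $y\ne0$. Hence $t>h$, and $\psi$ is strictly increasing. Since $r(u)>r_0$, we have $\mu/\lambda<\psi(r(u))$, and so $\langle u,y\rangle<0$. ∎

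THEOREM 4. *On every infinite dimensional real Hilbert space there is a discontinuous map which satisfies* (1)–(3) *and whose range is not closed. It can be chosen to be Borel measurable and to agree, on a dense open set, with the projection onto the closure of its range.*

*Proof.* We work first in $H_0$. By Lemma 7, we may define $n(k+y)=k$ for $(k,y)\in G$. All first components lie in $K$, and $(u,0)\in G_0$ for $u\in K$. So $n$ is idempotent with range $K$. It is positively homogeneous because $G$ is invariant under positive scalars. Its set of fixed points $K$ is not closed, so $n$ is discontinuous.

To prove (3), we verify $(*)$ for $(k,y),(k',y')\in G$. By symmetry there are three cases.

*Case 1: both pairs lie in $G_0$.* Here $y+y'\in C^*$, so the sum is not in $G_1$, by Lemma 8(i). It is in $G_0$ exactly when $\langle k,y'\rangle+\langle k',y\rangle=0$. Both terms are non-positive, so this means that both vanish.

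*Case 2: both pairs lie in $G_1$.* Write $y=\lambda z_h$ and $y'=\lambda'z_{h'}$. If $h=h'$, both inner products in $(*)$ vanish and the sum lies in $G_1$.

If $h\ne h'$, then $\langle k,y'\rangle\ne0$ by Lemma 8(ii), so we must show that the sum is not in $G$. It is not in $G_0$, since $\langle w,y+y'\rangle>0$. If it were in $G_1$, we would have $\lambda z_h+\lambda'z_{h'}=\mu z_t$ for some $\mu$ and $t$. Since $w,a,f$ are linearly independent, this gives
$$\mu=\lambda+\lambda',\qquad\mu t=\lambda h+\lambda'h',\qquad\mu\rho(t)=\lambda\rho(h)+\lambda'\rho(h'),$$
contrary to the strict convexity of $\rho$.

*Case 3: $(k,y)\in G_1$ and $(k',y')\in G_0$.* Write $y=\lambda z_h$. If $y'=0$, the sum $(k+k',\lambda z_h)$ lies in $G$ exactly when $\langle k',z_h\rangle=0$, as required.

If $y'\ne0$, then $\langle k,y'\rangle<0$ by Lemma 8(ii), and again we must show that the sum is not in $G$. Suppose it is in $G_0$. Then $y+y'\in C^*$ is orthogonal to $k+k'$, and hence to $k$. Lemma 8(ii) gives $y+y'=0$. Thus $-z_h\in C^*$, contrary to Lemma 8(i).

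Suppose finally that the sum is in $G_1$, with $y+y'=\mu z_t$. By Lemma 8(iii), $t>h$ and $\langle\cdot,y'\rangle$ is negative on $C_1\setminus\{0\}$. Since $\langle k',y'\rangle=0$ and $\langle f,y'\rangle\le 0$, we must have $k'=\sigma f$ for some $\sigma\ge0$. By Lemma 8(ii),
$$\langle k+k',z_t\rangle=\langle k,z_t\rangle-\sigma\rho(t)<\langle k,z_h\rangle=0,$$
contrary to the definition of $G_1$. This completes the proof of (3).

By Lemma 7, $n$ agrees with the projection onto $C$ outside the closed set $\mathbf Rf+C_1$. This set has empty interior. Otherwise $C$ would have an interior point, and Theorem 3 would give $K=C$.

For $t\ge0$, the set $\{u\in C_1:\varphi(u)\ge t\}=C_1+tw$ is closed. Hence $\varphi$ is a Borel function, $B$ is a Borel set, and the parameters $s,u,\lambda$ of a point $x\in B$ are Borel functions of $x$. The solution $h$ of $(\dagger)$ depends continuously on these parameters, because the right side is jointly continuous and strictly monotone in $h$. On $B$ we have
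$$n(x)=(s+\lambda\rho(h))f+u+\lambda ha,$$
and off $B$ the map $n$ is the restriction of a continuous map. So $n$ is Borel measurable.

An arbitrary infinite dimensional Hilbert space $H$ contains a closed subspace which we may identify with $H_0$. Let $P$ be the orthogonal projection onto it. The projection of $H$ onto $C$ factors through $P$, and $\langle n(Px),y\rangle=\langle n(Px),Py\rangle$ for all $x,y\in H$. It follows that $n\circ P$ has all the stated properties. ∎

COROLLARY 1. *Properties* (1)–(3) *alone characterize the projections onto closed convex cones in a real Hilbert space $H$ if and only if $H$ is finite dimensional.*

*Proof.* Projections satisfy (1)–(3) by Theorem 2. In finite dimensions every non-empty convex set has a relative interior point, so Theorem 3(a) gives the converse. In infinite dimensions the converse fails by Theorem 4. ∎

In an infinite dimensional Hilbert space, none of the four conditions in Theorem 2 can be dropped. The map $n$ of Theorem 4 satisfies all but (4). Passing to $I-n$ preserves (2) and (3) and interchanges (1) and (4), so $I-n$ satisfies all but (1). A linear idempotent which is not an orthogonal projection satisfies all but (3).

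For (2), totally order $\mathbf R$ as a vector space over $\mathbf Q$ so that $1$ is positive and $\sqrt2$ is negative, and let $S$ be the set of non-negative elements. Fix a unit vector $e$. Put $n(x)=\langle x,e\rangle e$ if $\langle x,e\rangle\in S$, and $n(x)=0$ otherwise. This map satisfies (1) and (4) but not (2). It satisfies (3) because each side of (3) holds exactly when $\langle x,e\rangle$ and $\langle y,e\rangle$ both lie in $S$ or both lie in $-S$.

Theorems 3 and 4 do not determine exactly which cones allow discontinuous maps, and we leave this open.

QUESTION 2. *Which closed convex cones are the closure of the range of a discontinuous map satisfying* (1)–(3)*? Can such a cone satisfy $C^*=-C$?*
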